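# A trade-off between cones and boxes in relaxations of sum-of-linear-ratios problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Gao, Qiao and Sun minimize a sum of $p$ linear ratios in $O(\epsilon^{-(p-1)/2})$ iterations, using $p-1$ branching variables and $p-1$ three-dimensional second-order cones. We determine what these cones contribute, for fixed $p$. First, we consider branching on any $p-1$ Lipschitz functions of the normalized numerators and denominators of the first $p-1$ ratios, with relaxations of bounded size that are monotone and independent of the feasible set. With $q\le p-1$ three-dimensional cones, the best worst-case number of boxes is $\epsilon^{-(p-1-q/2)+o(1)}$. Second, in the same model, $q$ second-order cones of arbitrary fixed dimensions require at least $\epsilon^{-(p-1-5q/2)+o(1)}$ boxes. Third, we drop all assumptions on branching and require instead that each ratio be relaxed to within $\epsilon$. For a bounded number of linear inequalities and any product of second-order and semidefinite cones, we find the exact exponent of the number of convex pieces needed.

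**Keywords:** global optimization; fractional program; branch and bound; SOCP relaxation; lower bound

**Mathematics Subject Classification:** 90C32, 90C26, 90C60

## 1. Introduction

We study the problem

$$
(\mathrm{SLR})\qquad \min_{\xi\in X}\ \sum_{i=1}^{p}\frac{c_i^\top\xi+c_{i0}}{e_i^\top\xi+e_{i0}},
$$

where $p\ge2$ and $X$ is a nonempty polytope on which all denominators are positive. Throughout, $d=p-1$.

SLR is a basic model of fractional programming [2], and it is NP-hard already for two ratios [3]. Branch-and-bound (B&B) methods for it have developed in two directions. The first lowers the dimension of the branching space. Jiao and Liu [5] and Jiao and Ma [6] branch in dimension $p$, and Zhang et al. [7, 8] reach dimension $d$ through the Charnes–Cooper transformation [4]. All of these use linear relaxations. The second direction makes the relaxation nonlinear. Shen et al. [9] and Zhang, Gao, Qiao and Sun [1] solve second-order cone programs (SOCPs). The algorithm SOCPRBBRA of [1] branches in dimension $d$ and uses $d$ three-dimensional cones. Its error is quadratic in the box width, which gives $O(\epsilon^{-d/2})$ iterations. It is natural to ask whether better branching variables or a better formulation could achieve this rate with fewer cones, or with none.

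The closest lower bounds that we know do not decide this.

- The midpoint argument of Lubin, Vielma and Zadik [10] bounds the number of convex pieces of a set. Here it gives the exponent $d/2$, whatever the pieces look like.
- Piecewise linear approximation of a single product is well studied [11–13], but this concerns polyhedral pieces.
- Ben-Tal and Nemirovski [14] show that approximating a three-dimensional cone takes $\Theta(\log(1/\epsilon))$ linear inequalities. The bounds on conic lifts in [15–19] likewise concern one given convex set. In B&B, the designer also chooses the convex sets.

In this paper we bound the number of pieces and the number of cones jointly.

1. For the schemes of Definition 1, which have $d$ Lipschitz branching variables and monotone relaxations independent of the feasible set, the best exponent with $q\le d$ three-dimensional cones is exactly $d-q/2$ (Theorems 1 and 2). Thus linear relaxations need $\epsilon^{-d+o(1)}$ boxes. Each cone of [1] saves a factor $\epsilon^{-1/2}$, and further cones do not lower the exponent.
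2. For the same schemes, $q$ second-order cones of any fixed dimensions leave an exponent of at least $d-5q/2$ (Theorem 3). Hence the cones of [1] cannot be merged into $o(p)$ large ones.
3. If each ratio must be relaxed to within $\epsilon$, we obtain the exact exponent of the number of pieces for all products of second-order and semidefinite cones, with no assumption on branching (Theorem 4). In particular, a quadratic error in each ratio with $k$ branching variables and $q$ second-order cones forces $k\ge d$ and $k+q\ge2d$. The method of [1] meets both bounds with equality.

The number of linear inequalities in a relaxation is bounded in the second result. It may grow as $o(\log(1/\epsilon))$ in the first and third.

Section 2 contains the model and the proofs. Section 3 compares the rates and gives examples that delimit the hypotheses. Section 4 concludes.

## 2. Theoretical framework

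The number $p$ and the cone $K$ are fixed, and $\epsilon\to0$. The symbols $\lesssim$ and $O(\cdot)$ hide constants independent of $\epsilon$ and of the coefficients of the relaxations. We write $\circ$ for the componentwise product, and $a\preceq b$ if $b-a$ lies in the cone under discussion.

### 2.1. Equivalent problem and relaxation schemes

Divide all numerators and denominators by the last denominator. This projective map [4] turns SLR into

$$
\min\{f(x)+w:(x,w)\in Y\},\qquad x=(u,v),\quad r_i=\frac{u_i}{v_i},\quad f(x)=\sum_{i=1}^d r_i, \tag{2.1}
$$

where $Y$ is a polytope and $w$ is the last ratio. Conversely, (2.1) is an instance of SLR. We take $Y\subseteq B\times\mathbb R$ with

$$B=[0,1]^d\times[2,3]^d,$$

so the lower bounds do not rely on small denominators. Put $P(x)=(x,f(x))$.

A set $C$ has a *$(K,s)$-lift* if, for some affine subspace $L$,

$$C=\{P:\ (P,a)\in L\text{ for some }a\in K\times\mathbb R_+^s\}.$$

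We call $a$ a *slack vector* of $P$. Any number of free auxiliary variables and linear equations can be absorbed into $L$. Until Section 2.6, $K$ is a product of $q$ second-order cones of dimensions $n_1,\dots,n_q\ge3$, and

$$\kappa=\sum_{j=1}^q(n_j-2).$$

**Definition 1.** A *$(K,s)$-scheme* consists of a Lipschitz map $\psi$ from $B$ into a box $H_0\subset\mathbb R^d$ and, for every closed box $H\subseteq H_0$ (single points included), a set $C(H)\subseteq B\times\mathbb R$ with a $(K,s)$-lift, such that

- $P(x)\in C(H)$ whenever $\psi(x)\in H$;
- $C(H')\subseteq C(H)$ whenever $H'\subseteq H$.

For an instance $Y$, put $LB(H)=\inf\{z+w:(x,z)\in C(H),\ (x,w)\in Y\}$. An *$\epsilon$-certificate* is a finite family of boxes with disjoint interiors and union $H_0$, each satisfying $LB(H)\ge\mathrm{opt}(Y)-\epsilon$. Let $N(\epsilon)\le\infty$ be the supremum over $Y$ of the least size of an $\epsilon$-certificate.

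The leaves of a completed B&B tree form a certificate. A lower bound on $N(\epsilon)$ therefore applies to all rules for choosing boxes, edges and branching points.

**Remark 1.** SOCPRBBRA uses $\psi_i=r_i+\alpha_iv_i$. Its parameters $\alpha_i$ and $H_0$ depend only on the projection of $Y$ to $x$, which is $B$ for all our hard instances. The boxes removed by its region reduction also satisfy $LB\ge\mathrm{opt}$. Counting them, each iteration adds at most $2d+1$ boxes to the certificate.

We use two standard facts about cones. For the first, replace $K\times\mathbb R^s_+$ by its smallest face containing all slack vectors. A second-order factor stays unchanged or becomes a ray or $\{0\}$, and a semidefinite factor becomes one of no larger order. By conic duality, every affine function $\sigma$ that is nonnegative on $C$ then satisfies

$$\sigma(P)=\langle b,a\rangle+\beta\quad\text{for all }P\in C\text{ and all slack vectors }a\text{ of }P, \tag{2.2}$$

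with $b$ in that face and $\beta\ge0$. This is the factorization theorem of [15].

For the second, fix a unit vector $\theta$ and write $b=\beta_+(1,\theta)+\beta_-(1,-\theta)+(0,y)$ with $y\perp\theta$. Then

$$b\text{ lies in the second-order cone}\iff \beta_\pm\ge0\text{ and }|y|^2\le4\beta_+\beta_-. \tag{2.3}$$

In that case $b\preceq2\beta_+(1,\theta)+2\beta_-(1,-\theta)$.

### 2.2. A relaxation strategy with $q$ cones

The upper bound applies the relaxation of [1] to $q$ ratios and interval bounds to the others.

**Theorem 1.** *For $0\le q\le d$ there is a scheme with $q$ three-dimensional cones and $s=6d$ such that $N(\epsilon)=O(\epsilon^{-(d-q/2)})$.*

*Proof.* Let $\psi_i=r_i+v_i$ for $i\le q$ and $\psi_i=r_i$ for $i>q$. For $H=\prod[\underline\mu_i,\overline\mu_i]$, define $C(H)$ by $x\in B$, $z=\sum t_i$ and the following constraints. For $i\le q$, put $\mu_i=t_i+v_i$ and require

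$$\Big(v_i-\frac{\mu_i}2\Big)^2+u_i\le\frac{(\underline\mu_i+\overline\mu_i)\mu_i-\underline\mu_i\overline\mu_i}{4},\qquad \underline\mu_i\le\mu_i\le\overline\mu_i. \tag{2.4}$$

For $i>q$, require $u_i\le\overline\mu_iv_i$ and $t_i\ge\underline\mu_i$.

The first inequality of (2.4) is equivalent to $u_i-t_iv_i\le(\mu_i-\underline\mu_i)(\overline\mu_i-\mu_i)/4$, so both conditions of Definition 1 hold. Moreover $r_i-t_i\le(\overline\mu_i-\underline\mu_i)^2$ for $i\le q$, and $r_i-t_i\le\overline\mu_i-\underline\mu_i$ for $i>q$. Take a grid whose edges are at most $\sqrt{\epsilon/d}$ in the first $q$ coordinates and at most $\epsilon/d$ in the others. Then $z\ge f(x)-\epsilon$ on each $C(H)$, so the grid is a certificate for every $Y$. □

### 2.3. Hard instances and their analysis

Put $\tau(x)=r-v\in\mathcal T:=[-3,-3/2]^d$. The pair $(\tau,v)$ is a smooth bi-Lipschitz coordinate system on $B$, and $\tau$ plays the role of Minty's parameter for monotone sets [20]. For $\tau\in\mathcal T$, let $M_\tau=\{x\in B:\tau(x)=\tau\}$ and

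$$\Gamma_\tau(x)=\sum_{i=1}^d\big(\tau_i-v_i+2\sqrt{u_i-\tau_iv_i}\big).$$

On the open $\frac12$-neighbourhood $B^+$ of $B$, these functions are concave and have uniformly bounded second derivatives. Also

$$0\le f(x)-\Gamma_\tau(x)=\sum_i\big(\sqrt{r_i-\tau_i}-\sqrt{v_i}\big)^2\le|\tau(x)-\tau|^2. \tag{2.5}$$

Choose a minimum $\Gamma_{\tau,\epsilon}$ of finitely many tangent planes with $\Gamma_\tau\le\Gamma_{\tau,\epsilon}\le\Gamma_\tau+\epsilon$ on $B$. For a large constant $\overline w$, our instances are

$$Y_{\tau,\epsilon}=\{(x,w):x\in B,\ -\Gamma_{\tau,\epsilon}(x)\le w\le\overline w\}.$$

For a convex set $C\subseteq B\times\mathbb R$, define

$$T(C)=\{\tau\in\mathcal T: z\ge\Gamma_\tau(x)-2\epsilon\text{ on }C\},\qquad A(C)=\{x:P(x)\in C,\ \tau(x)\in T(C)\}.$$

Since $\mathrm{opt}(Y_{\tau,\epsilon})\ge-\epsilon$, every box $H$ of a certificate for $Y_{\tau,\epsilon}$ has $\tau\in T(C(H))$.

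**Lemma 1.** *Let $C\subseteq B\times\mathbb R$ be nonempty and convex, and let $\tau\in T(C)$. There is an affine function $\ell$ with $z\ge\ell(x)$ on $C$ such that*

$$0\le f(x)-\ell(x)\le3\epsilon,\qquad|\nabla\ell-\nabla f(x)|\lesssim\sqrt\epsilon$$

*whenever $P(x)\in C$ and $|\tau(x)-\tau|\le\sqrt\epsilon$. Any two such points are at distance $O(\sqrt\epsilon)$. In particular, $\operatorname{vol}A(C)\lesssim\epsilon^{d/2}$.*

*Proof.* Separate $C$ from the open convex set $\{x\in B^+,\ z<\Gamma_\tau(x)-2\epsilon\}$. The hyperplane is not vertical, because $C$ lies over $B\subset B^+$. This gives $\ell$ with $z\ge\ell$ on $C$ and $\ell\ge\Gamma_\tau-2\epsilon$ on $B^+$. The first estimate follows from (2.5).

The functions $\ell-\Gamma_\tau+2\epsilon$ and $f-\Gamma_\tau$ are nonnegative on $B^+$, have bounded Hessians, and are at most $3\epsilon$ at $x$. Their gradients at $x$ are therefore $O(\sqrt\epsilon)$, which gives the second estimate.

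Finally, $\nabla f=(1/v_i,\,-u_i/v_i^2)_i$ is bi-Lipschitz on $B$. This gives the distance bound, and integration over $\tau$ gives the volume bound. □

If $\psi$ takes the same value at two points of some $M_\tau$, Lemma 1 shows that $Y_{\tau,\epsilon}$ has no certificate for small $\epsilon$. All lower bounds on $N(\epsilon)$ are then trivial. We may thus assume that $\Phi(x)=(\tau(x),\psi(x))$ is injective.

By invariance of domain, $\Phi$ maps the interior of $B$ homeomorphically onto an open set. By the area formula for Lipschitz maps [23], its Jacobian $\det(\partial\psi/\partial v)$ in the coordinates $(\tau,v)$ is nonzero on a set of positive volume. Hence there is a *regular set*: a compact set $B_0\subset\operatorname{int}B$ of positive volume on which $\psi$ is differentiable and this Jacobian is bounded away from zero. For every $\tau$ and every Borel set $E\subseteq H_0$, the area formula gives

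$$\operatorname{vol}_d\{v:(\tau,v)\in B_0,\ \psi(\tau,v)\in E\}\lesssim\operatorname{vol}E. \tag{2.6}$$

Different instances have different certificates. The next lemma replaces them by one family of boxes.

**Lemma 2.** *Fix a regular set $B_0$ and suppose $N=N(\epsilon)<\infty$. There is a family $\mathcal Q$ of boxes with $|\mathcal Q|\lesssim N\log^d(2N)$ and $\sum_{Q\in\mathcal Q}\operatorname{vol}Q\lesssim\log^d(2N)$ such that the sets*

$$A_Q=\{x\in B_0:\psi(x)\in Q,\ \tau(x)\in T(C(Q))\}\subseteq A(C(Q))$$

*cover at least half the volume of $B_0$.*

*Proof.* Rescale so that $H_0=[0,1]^d$, and let $\eta>0$ be a small constant. Let $\mathcal Q$ consist of all products of dyadic intervals with volume at least $(\eta/2)^d\eta/N$. They have $O(\log^d(2N))$ shapes, and the boxes of each shape tile $H_0$. This gives both size bounds.

Fix $\tau$ and a certificate for $Y_{\tau,\epsilon}$ with at most $N$ boxes. Its boxes of volume below $\eta/N$ have total volume at most $\eta$. Let $H$ be any other box of the certificate, with edge lengths $l_i$. The dyadic boxes inside $H$ whose $i$th edge has length in $(\eta l_i/2,\eta l_i]$ belong to $\mathcal Q$. They cover all but a fraction $2d\eta$ of $H$, and by monotonicity each has $\tau\in T(C(Q))$.

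By (2.6), the part of $B_0\cap M_\tau$ outside $\bigcup A_Q$ has measure $O(\eta)$. Integrate over $\tau$ and choose $\eta$ small. □

### 2.4. Complexity with cones of small dimension

We now bound the volume on which one relaxation can be accurate. The classes in the proof are a form of the Macbeath regions used in polytope approximation [21], taken in the lifted space.

**Lemma 3.** *If $s=o(\log(1/\epsilon))$, then $\operatorname{vol}A(C)\le\epsilon^{d-\kappa/2-o(1)}$, uniformly over all $C\subseteq B\times\mathbb R$ with a $(K,s)$-lift.*

*Proof.* Fix an integer $n\ge2$. Put $\Lambda=\epsilon^{-1/n}$ and $D=\dim K+s+1$, so that $D\le\Lambda$ for small $\epsilon$. For $x\in A(C)$, choose a slack vector $a(x)$ of $P(x)$, and let $\ell_x$ be given by Lemma 1 with $\tau=\tau(x)$. We work with outer measure. By exhaustion we may assume that the vectors $a(x)$ are bounded.

*Step 1: a partition into classes.* Let $a_0$ be the centroid of the convex hull of the $a(x)$. It is a slack vector of a convex combination $P_0$ of the points $P(x)$. By Minkowski's centroid inequality, $a(x)\preceq Da_0$. The point $\tilde P(x)=(1-\epsilon)P(x)+\epsilon P_0$ therefore has a slack vector $\tilde a(x)$ with

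$$\epsilon a_0\preceq\tilde a(x)\preceq Da_0.$$

In a scalar factor, classify $x$ by which of $n+1$ intervals of ratio $\Lambda$ contains its slack. Do the same in a second-order factor where $a_0$ is on the boundary, since all slacks then lie on one ray.

In any other factor, apply an automorphism of the cone that sends the component of $a_0$ to $(1,0)$. The component of $\tilde a(x)$ is then $\beta_+(1,\theta)+\beta_-(1,-\theta)$ with $|\theta|=1$ and $\beta_\pm\in[\epsilon/2,D/2]$. Classify $\beta_\pm$ as before. Classify $\theta$ by a partition of the sphere into $O((D/\epsilon)^{(n_j-2)/2})$ sets of diameter at most $\sqrt{\epsilon/D}$. The total number of classes is

$$O\big((n+1)^{s+2q}(D/\epsilon)^{\kappa/2}\big)=\epsilon^{-\kappa/2-o(1)}.$$

By (2.3), $(1,\theta')\preceq2(1,\theta)+\frac12|\theta-\theta'|^2(1,-\theta)$. Hence $\tilde a(x')\preceq3\Lambda\tilde a(x)$ for $x,x'$ in one class, and so

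$$\tilde P(x)+\frac{\tilde P(x)-\tilde P(x')}{3\Lambda}\in C.$$

The function $z-\ell_x$ is nonnegative on $C$ and is $O(\epsilon)$ at $\tilde P(x)$. It is therefore $O(\Lambda\epsilon)$ at $\tilde P(x')$. With $\delta^2=\Lambda\epsilon$, we obtain

$$0\le f(x')-\ell_x(x')\lesssim\delta^2\quad\text{for }x,x'\text{ in one class}. \tag{2.7}$$

*Step 2: the volume of a class $A'$.* Let $G\subset\mathbb R^{2d}$ be the $\delta$-neighbourhood of the convex hull of $\{\nabla\ell_x-\nabla\ell_{x'}:x,x'\in A'\}$. It is a symmetric convex body. Let $G^*$ be its polar.

Take a maximal $\delta$-separated subset of $A'$. By Lemma 1, the bi-Lipschitz map $\nabla f$ sends it into a translate of $O(1)G$. It thus has $O(\delta^{-2d}\operatorname{vol}G)$ points.

By (2.7), $|(\nabla\ell_{x_1}-\nabla\ell_{x_2})^\top(x_3-x_4)|\lesssim\delta^2$ for any four points of $A'$. So the part of $A'$ within distance $\delta$ of a chosen point lies in a translate of $O(\delta^2)G^*$. Therefore

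$$\operatorname{vol}A'\lesssim\delta^{2d}\operatorname{vol}G\,\operatorname{vol}G^*\lesssim\epsilon^{d-d/n},$$

where the last step follows from John's ellipsoid theorem. Sum over the classes, and recall that $n$ is arbitrary. □

Call a family of sets in $B\times\mathbb R$ an *objective cover* if its union contains every $P(x)$ and each member satisfies $z\ge f(x)-\epsilon$.

**Theorem 2.** *Every $(K,s)$-scheme satisfies*

$$N(\epsilon)\ge\epsilon^{-(d-\min\{\kappa,d\}/2)+o(1)}.$$

*For fixed $\psi$ and $H_0$, this remains true if the sets $C(H)$ depend on $\epsilon$ and $s=o(\log(1/\epsilon))$. For such $s$, the same bound holds for the size of any objective cover by sets with $(K,s)$-lifts.*

*Proof.* Lemmas 1 and 3 give $\operatorname{vol}A(C)\le\epsilon^{d-\min\{\kappa,d\}/2-o(1)}$. Lemma 2 gives $N\log^d(2N)\max_Q\operatorname{vol}A(C(Q))\gtrsim1$. This proves the bound for schemes. A member $C$ of an objective cover has $T(C)=\mathcal T$ by (2.5), so the sets $A(C)$ cover $B$. □

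For three-dimensional cones $\kappa=q$, and Theorems 1 and 2 match.

### 2.5. Complexity with cones of arbitrary dimension

A single cone of dimension $d+2$ has $\kappa=d$, so Theorem 2 does not prevent it from replacing all the cones of [1]. We show that it cannot do so when $d$ is large. The obstruction is of third order, in the spirit of the classical characterization of quadrics by their cubic form [22]. In this subsection the scheme is independent of $\epsilon$, and constants may depend on it.

**Lemma 4.** *Let $U\subseteq\mathbb R^d\times\mathbb R^d$ be a subspace of dimension at least $d-q$ such that $\sum_i\rho_ih_i^2=0$ for all $(\rho,h)\in U$. Then*

$$\dim(U\cap\{h=0\})+\dim(U\cap\{\rho=0\})\ge d-5q.$$

*Proof.* Let $k=\dim(U\cap\{h=0\})$. Let $V$ be the projection of $U$ to $h$ and $n=\dim V$, so $k+n\ge d-q$. Choose $I$ so that $(h_i)_{i\in I}$ are coordinates on $V$. Choose $J$, disjoint from $I$, so that $(h_i^2)_{i\in I\cup J}$ is a basis of the span of all the forms $h_i^2$ on $V$. For $h\in V$ we then have

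$$\sum_{i=1}^d\rho_ih_i^2=\sum_{i\in I\cup J}\sigma_ih_i^2,\qquad\sigma=R\rho,$$

with $R$ linear and surjective. If $(\rho,0)\in U$, adding it to an arbitrary element of $U$ shows that $R\rho=0$. Thus on $U$ the vector $\sigma$ is a linear function of $h$, and

$$k\le\dim\ker R=d-n-|J|\le k+q-|J|. \tag{2.8}$$

In particular $|J|\le q$.

Write $\sigma_i(h)=\sum_{l\in I}m_{il}h_l$. The subspace $E=\{g\in V:g_j=\sigma_j(g)=0\text{ for }j\in J\}$ has dimension at least $n-2|J|$. Differentiate $\sum\sigma_ih_i^2=0$ along $g\in E$ and compare coefficients. This gives

$$\sigma_i(g)=-2m_{ii}g_i,\qquad m_{il}g_i+m_{li}g_l=0\qquad(i,l\in I,\ l\ne i). \tag{2.9}$$

Group the indices $i\in I$ for which $g_i$ is a nonzero form on $E$ into classes of proportional forms. There are at least $\dim E$ classes, so at most $2|J|$ of them have more than one element. If $\{i\}$ is a class, the second identity in (2.9) gives $m_{il}=0$ for $l\ne i$, and the first then gives $m_{ii}=0$.

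Let $E_0\subseteq E$ be the subspace on which the forms of all the larger classes vanish. Then $\dim E_0\ge n-4|J|$, and $\sigma=0$ on $E_0$ by (2.9). The elements of $U$ with $h\in E_0$ form a space of dimension $k+\dim E_0$, and they have $\rho\in\ker R$. By (2.8), those with $\rho=0$ form a space of dimension at least $n-3|J|-q\ge n-4q$. Adding $k$ proves the claim. □

Use the coordinates $(r,v)$. Call $\omega\in\mathbb R^d$ a *flat direction* at $x$ if $\psi$ is constant, for small $|\lambda|$, along one of the lines

$$(r+\lambda\,v\circ\omega,\ v),\qquad\text{or}\qquad(r,\ v+\lambda\,v\circ\omega)\ \text{ with }\omega\in\{0,1\}^d. \tag{2.10}$$

**Lemma 5.** *Suppose that $N(\epsilon)<\infty$ for all $\epsilon>0$ and $m:=d-5q>0$. There are a regular set $B_0$ and $c>0$ such that every $x\in B_0$ has $m$ flat directions with the following properties. They have norm at most $\sqrt d$, their matrix has least singular value at least $c$, and their lines stay in $B\cap\psi^{-1}(\psi(x))$ for $|\lambda|\le c$.*

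*Proof.* For each $c$, the points with these properties form a closed set. It suffices to show that almost every point of a regular set has $m$ independent flat directions. The exceptional set is Borel, and so is its image under $\Phi$. By Fubini's theorem and (2.6), it is enough to fix $\mu\in H_0$ and treat $x=\Phi^{-1}(\tau,\mu)$ for almost every $\tau$ in the open set $\{\tau:(\tau,\mu)\in\Phi(\operatorname{int}B)\}$.

*Step 1: the contact set.* Let $C=C(\{\mu\})$ and $Z=\{x:P(x)\in C\}$. Every certificate has a box containing $\mu$. By monotonicity, $z\ge\Gamma_\tau-2\epsilon$ on $C$ for all $\tau$ and $\epsilon$. Hence $z\ge f$ on $C$, and by Lemma 1 the set $Z$ meets each $M_\tau$ at most once. So $Z$ is the image of a semialgebraic map $\tau\mapsto x(\tau)$. Near the points under consideration it coincides with $\psi^{-1}(\mu)$.

For $x\in Z$, the point $P(x)$ minimizes $z-f$ over the convex set $C$. The tangent plane of $f$ at $x$ is therefore a valid inequality for $C$. Its slack at $P(x')$, for $x'\in Z$, is

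$$S(x,x')=-\sum_i\frac{(r_i'-r_i)(v_i'-v_i)}{v_i}\ge0. \tag{2.11}$$

By (2.2) and semialgebraic choice [24], $S(x(\tau),x(\tau'))=\langle b(\tau),a(\tau')\rangle$ with $a$ and $b$ semialgebraic. The constant term is zero because $S(x,x)=0$. Near almost every $\tau$, the maps $x,a,b$ are smooth, the maps $r(\tau)$ and $v(\tau)$ have constant rank, and each component $a_j$ or $b_j$ is identically zero or nowhere zero. Fix such a $\tau$, and let $x=x(\tau)$.

*Step 2: the cubic identity.* In every factor $\langle b_j,a_j\rangle=0$. A factor can thus contribute to $S$ near $\tau$ only if it is a second-order cone with $b_j=t_j\mathsf Ja_j$ and $\langle\mathsf Ja_j,a_j\rangle=0$. Here $\mathsf J=\operatorname{diag}(1,-1,\dots,-1)$ and $t_j>0$ is smooth. The kernel $k_j(\tau,\tau')=\langle\mathsf Ja_j(\tau),a_j(\tau')\rangle$ is symmetric and is $O(|\tau-\tau'|^2)$. Computing $S(x,x')-S(x',x)$ in two ways gives

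$$-\sum_i\frac{(r_i'-r_i)(v_i'-v_i)^2}{v_iv_i'}=\sum_j\big(t_j(\tau)-t_j(\tau')\big)k_j(\tau,\tau'). \tag{2.12}$$

Let $W$ be the $d$-dimensional tangent space of $Z$ at $x$, in the coordinates $\rho_i=\mathrm dr_i$ and $h_i=\mathrm dv_i/v_i$. By (2.11), $\rho^\top h\le0$ on $W$. By (2.12), $\sum\rho_ih_i^2=0$ on the common kernel of the at most $q$ forms $\mathrm dt_j$. Lemma 4 shows that the dimensions of $W\cap\{h=0\}$ and $W\cap\{\rho=0\}$ sum to at least $m$.

*Step 3: flat directions.* The sections of $Z$ with $v$ fixed, or with $r$ fixed, are convex, because $f$ is affine on the corresponding affine subspaces. By the constant rank theorem, they are manifolds near $x$ with tangent spaces $W\cap\{h=0\}$ and $W\cap\{\rho=0\}$. Hence they contain short segments centred at $x$ in all these directions.

Let $(0,h)\in W$ and $x_\lambda=(r,v+\lambda v\circ h)\in Z$. The function $S(x_\lambda,\cdot)$ attains its minimum $0$ over $Z$ at $x$. Differentiating it gives

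$$\sum_i\frac{\rho'_ih_i}{1+\lambda h_i}=0\qquad\text{for all }(\rho',h')\in W\text{ and all small }\lambda\ne0.$$

Thus $\rho'^\top\chi=0$ for the indicator vector $\chi$ of each nonzero level set of $h$. The form $\rho^\top h$ is then nonpositive on $W+\mathbb R(0,\chi)$. It has signature $(d,d)$, so $(0,\chi)\in W$. Therefore $W\cap\{\rho=0\}$ has a basis of zero-one vectors, and these are flat directions of the second type in (2.10).

Each $(\rho,0)\in W$ gives a flat direction $(\rho_i/v_i)_i$ of the first type. The spans of the two types meet only in $0$, since $(v\circ h,h)\in W$ implies $\sum v_ih_i^2\le0$. We have found $m$ independent flat directions. □

**Theorem 3.** *Let $K$ be a product of $q$ second-order cones of arbitrary dimensions. Every $(K,s)$-scheme that does not depend on $\epsilon$ satisfies*

$$N(\epsilon)\ge\epsilon^{-(d-5q/2)+o(1)}.$$

*In particular, $N(\epsilon)=O(\epsilon^{-d/2})$ requires $q\ge d/5$.*

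*Proof.* By Theorem 2 we may assume $m=d-5q>0$. Since $N$ is nonincreasing in $\epsilon$, we may assume that it is always finite. We need only consider those $\epsilon$ with $N(\epsilon)\le\epsilon^{-d}$. Apply Lemma 2 to the set $B_0$ of Lemma 5, and put $\vartheta=\log^{-d-1}(1/\epsilon)$.

Call $\tau$ *deep for $Q$* if the ball of radius $\vartheta$ around $\tau$ lies in $T(C(Q))$. By quantifier elimination [24], the boundary of $T(C(Q))$ lies in the zero set of a nonzero polynomial whose degree is bounded in terms of $d,K,s$. Inside a fixed ball, the $\vartheta$-neighbourhood of such a zero set has volume $O(\vartheta)$ [25]. By (2.6), the points of $A_Q$ whose $\tau$ is not deep for $Q$ have volume $O(\vartheta\operatorname{vol}Q)$. The sum of these volumes over $\mathcal Q$ tends to zero.

Let $\tau$ be deep for $Q$, and fix $x=(r,v)\in A_Q\cap M_\tau$. By Lemma 1, any other point of this set is $\tilde x=(r+y,v+y)$ with $|y|\lesssim\sqrt\epsilon$. Let $x'$ be the point (2.10) for one of the flat directions $\omega$ at $x$, with $\lambda=\pm c'\vartheta$ and $c'$ a small constant. Both $P(x')$ and $P(\tilde x)$ lie in $C(Q)$.

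Let $x''$ be the midpoint of $x'$ and $\tilde x$ in the coordinates $(u,v)$. For small $\epsilon$ we have $|\tau(x'')-\tau|\le\vartheta$, so $\tau(x'')\in T(C(Q))$. By (2.5),

$$2\epsilon\ge f(x'')-\frac{f(x')+f(\tilde x)}2=\sum_i\frac{(r_i'-\tilde r_i)(v_i'-\tilde v_i)}{2(v_i'+\tilde v_i)}.$$

For the first type of line, the last sum is $-\lambda\,\omega^\top y/4+O(|y|^2)$. For the second, it is $-\lambda\,\omega^\top y/(4+2\lambda)+O(|y|^2)$. Using both signs of $\lambda$ gives $|\omega^\top y|\lesssim\epsilon/\vartheta$.

This holds for $m$ uniformly independent vectors $\omega$. Hence $A_Q\cap M_\tau$ has measure $O((\epsilon/\vartheta)^m\epsilon^{(d-m)/2})$. Lemma 2 now yields

$$N\log^d(2N)\,\vartheta^{-m}\epsilon^{(d+m)/2}\gtrsim1,$$

and $(d+m)/2=d-5q/2$. □

### 2.6. Relaxing each non-convex constraint

Estimate (2.10) of [1] bounds the error in every constraint of the equivalent problem used there. For this stronger guarantee we can give the exact exponent for cones of all sizes.

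A *constraint cover* is a family of sets of points $(x,t)\in B\times\mathbb R^d$ whose union contains every $(x,r(x))$, and whose members satisfy $t_i\ge r_i(x)-\epsilon$ for all $i$. Now let $K$ be a product of $q$ second-order cones of any dimensions and of real positive semidefinite cones of orders $k_1,k_2,\dots$. Put

$$\nu=q+\sum_j(k_j-1).$$

The following lemma is a quantitative form of the observation in [17, 18] that a few summands determine the face containing a sum.

**Lemma 6.** *Let $K'$ be a second-order cone and $k=2$, or the semidefinite cone of order $k$. Given $m\ge1$ elements of $K'$, there are $O(m^{k-1})$ tuples $(e_1,\dots,e_k)$ in $K'$ with the following property. Every sum $b$ of $d$ of the given elements satisfies*

$$c^{-1}b\preceq\sum_l\beta_le_l\preceq cb$$

*for one of the tuples and some $\beta_l\ge0$. The constants depend only on $d$ and $k$.*

*Proof.* For a second-order cone, split each given element into two vectors $\gamma(1,\theta)$ with $\gamma\ge0$ and $|\theta|=1$. Among the $2d$ terms of $b$, take one with the largest $\gamma$. Put $e_\pm=(1,\pm\theta)$, and define $\beta_\pm$ as in (2.3). Then $b\preceq2(\beta_+e_++\beta_-e_-)$. Since $\beta_+\le2d\gamma$, we have $\beta_+e_+\preceq2d\,b$. By (2.3), $\frac12\beta_-e_-\preceq b+\beta_+e_+$. This proves the claim, with at most $2m$ tuples.

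For the semidefinite cone, split each given element into $k$ matrices $gg^\top$. Apply Gram–Schmidt to the $dk$ vectors $g$ occurring in $b$, always taking next a vector $g_l$ farthest from the span of the previous ones. Let $\pi_l$ be this distance and $y_l$ the resulting unit vector. If a distance is zero, complete the orthonormal basis by a fixed rule. The tuple $e_l=y_ly_l^\top$ is determined by at most $k-1$ of the $mk$ vectors.

Every $g$ occurring in $b$ satisfies $|g^\top y_l|\le\pi_l$, so $b\preceq dk^2\sum\pi_l^2e_l$. On the indices with $\pi_l>0$, the matrix $(g_j^\top y_l/\pi_l)$ is triangular, with unit diagonal and entries in $[-1,1]$. Its inverse is bounded in terms of $k$. Hence $\sum\pi_l^2e_l\preceq c\sum g_lg_l^\top\preceq cb$. □

**Theorem 4.** *If $6d\le s=o(\log(1/\epsilon))$, the least size of a constraint cover by sets with $(K,s)$-lifts is*

$$\epsilon^{-(d-\min\{\nu,d\}/2)+o(1)}.$$

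*Proof.* For the upper bound, use the sets in the proof of Theorem 1, keeping the variables $t_i$, with $\min\{\nu,d\}$ constraints (2.4). Each has the form $y_i^2\le\sigma_i$ with $y_i,\sigma_i$ affine. One second-order cone expresses one of them. One semidefinite cone of order $k$ expresses $k-1$ of them, through

$$\begin{pmatrix}1&y^\top\\y&M\end{pmatrix}\succeq0,\qquad\operatorname{diag}M=\sigma.$$

For the lower bound, let $C$ be a member of a cover and $A=\{x:(x,r(x))\in C\}$. Lemma 1, applied with $z=\sum t_i$ and tolerance $d\epsilon$, gives $\operatorname{vol}A\lesssim\epsilon^{d/2}$. It remains to prove $\operatorname{vol}A\le\epsilon^{d-\nu/2-o(1)}$.

Apply Lemma 1 with $d=1$ to the projection of $C$ to $(u_i,v_i,t_i)$, for every $i$ and every $\tau$ in a $\sqrt\epsilon$-net of $[-3,-3/2]$. We obtain $m=O(\epsilon^{-1/2})$ valid inequalities $t_i\ge\ell(u_i,v_i)$. For each $x\in A$ and each $i$, one of them, $\ell_i^x$, has bounded coefficients and slack at most $3\epsilon$ at $(x,r(x))$. For $x,x'\in A$ put

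$$S(x,x')=\sum_i\big(r_i(x')-\ell_i^x(u_i',v_i')\big).$$

All terms are nonnegative, $S=O(1)$, and $S(x,x)\le3d\epsilon$.

Apply (2.2), treating its constant as one more scalar factor. Then $S(x,x')=\langle b(x),a(x')\rangle$, where $b(x)$ is a sum of $d$ out of $m$ fixed vectors. Lemma 6, applied in each factor, divides $A$ into $O(m^\nu)$ groups. Within a group, up to constant factors,

$$S(x,x')\asymp\sum_{l=1}^{s'}\beta_l(x)\alpha_l(x'),\qquad\alpha_l,\beta_l\ge0,\quad s'=s+O(1).$$

Discard the terms that vanish identically, and scale so that $\sup\alpha_l=1$ on the group. Then $\beta_l=O(1)$.

Fix $n\ge2$ and put $\Lambda=\epsilon^{-1/n}$. Subdivide the group according to whether each $\beta_l(x)$ lies in $[0,\epsilon]$ or in one of $n+1$ further intervals of ratio $\Lambda$. This gives $(n+2)^{s'}=\epsilon^{-o(1)}$ classes. Within a class $\beta_l(x)\le\epsilon+\Lambda\beta_l(x')$, so

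$$S(x,x')\lesssim s'\epsilon+\Lambda S(x',x')\lesssim\Lambda\epsilon.$$

Fixing $x$, we see that the class lies in a product of $d$ planar sets $\{|u/v-\ell(u,v)|\le\eta\}$ with $\eta=O(\Lambda\epsilon)$. For fixed $v$, such a set is an interval of length at most $\min\{1,\,2\eta/|1/v-\partial_u\ell|\}$. Its area is therefore $O(\eta\log(1/\eta))$. Hence $\operatorname{vol}A\le\epsilon^{d-\nu/2-d/n-o(1)}$, and $n$ is arbitrary. □

**Corollary 1.** *Let $\psi$ be any map from $B$ into a box in $\mathbb R^k$, and fix $K$, $s$ and $\gamma>0$. Suppose that each sub-box $H$ is assigned a set in $B\times\mathbb R^d$ with a $(K,s)$-lift which contains $\{(x,r(x)):\psi(x)\in H\}$ and satisfies $r_i(x)-t_i\lesssim(\operatorname{diam}H)^\gamma$ for all $i$. Then*

$$k/\gamma\ge d-\min\{\nu,d\}/2.$$

*In particular, $\gamma=2$ requires $k\ge d$ and $k+\nu\ge2d$.*

*Proof.* A uniform grid gives a constraint cover of size $O(\epsilon^{-k/\gamma})$. Apply Theorem 4. □

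For $\gamma=2$, every pair $(k,\nu)=(2d-q,q)$ with $0\le q\le d$ is attained. Use (2.4) for $q$ ratios. For each other ratio, branch on both $u_i$ and $v_i$ and use a tangent plane lowered by $O((\operatorname{diam}H)^2)$.

## 3. Comparisons and examples

Table 1 collects the proved exponents of $1/\epsilon$.

**Table 1.** Best exponents, for $d=p-1$ and a fixed number $s\ge6d$ of linear inequalities.

| Cones in each relaxation | Boxes for a scheme (Definition 1) | Size of a constraint cover |
|---|---|---|
| None | $d$ | $d$ |
| $q\le d$, three-dimensional | $d-q/2$ | $d-q/2$ |
| $q\le d$, any dimensions | between $\max\{d/2,\,d-5q/2\}$ and $d-q/2$ | $d-q/2$ |
| $q\ge d$, any dimensions | $d/2$ | $d/2$ |

Theorem 4 also shows that a single semidefinite block reaches the exponent $d/2$ for constraint covers exactly when its order is at least $p$. Two examples show the role of the hypotheses.

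**Example 1.** By [14], each cone in (2.4) has an outer approximation with error $O(\epsilon)$ that uses $O(\log(1/\epsilon))$ linear inequalities. Linear relaxations of that size attain the exponent $d/2$. Thus $o(\log(1/\epsilon))$ cannot be replaced by $O(\log(1/\epsilon))$ in Theorems 2 and 4.

**Example 2.** One cone of dimension $d+2$ gives an objective cover of size $O(\epsilon^{-3d/4})$.

Put $\delta=\sqrt\epsilon$ and divide $[2,3]^d$ into $O(\epsilon^{-d/2})$ cubes of edge at most $\delta$. On a cube with lower corner $v^0$, let $y_i=(v_i^0-v_i)/(v_i^0)^2$. Then

$$0\le\frac{u_i}{v_i}-\frac{u_i}{v_i^0}-\frac{(\delta u_i+y_i)^2-(\delta u_i-y_i)^2}{4\delta}\le\epsilon.$$

Each $\delta u_i-y_i$ lies in $[0,2\delta]$. Divide this range into $O(\epsilon^{-1/4})$ intervals of length $\epsilon^{3/4}$, and on each replace $(\delta u_i-y_i)^2$ by its secant. This adds an error of at most $\epsilon/16$ per ratio.

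On each of the resulting $O(\epsilon^{-3d/4})$ polytopes we obtain a convex quadratic function of rank $d$ between $f-2d\epsilon$ and $f$. Its epigraph needs one cone of dimension $d+2$. Rescaling $\epsilon$ gives the claim.

For $d>10$, the exponent $3d/4$ is below both $d-5/2$ and $d-1/2$. So neither Theorem 3 nor Theorem 4 extends to arbitrary objective covers.

## 4. Conclusions

Among the schemes of Definition 1, the exponent $(p-1)/2$ of [1] is optimal. With three-dimensional cones, removing any of its $p-1$ cones raises the best exponent by exactly $1/2$, however the branching variables and the relaxation are redesigned. With larger second-order cones, at least $(p-1)/5$ are still needed to keep the rate. If each ratio must have a quadratic error in $p-1$ branching variables, all $p-1$ cones are needed, whatever their dimensions.

The bounds on $N(\epsilon)$ do not cover methods that rebuild the relaxation from the feasible set at each node, or that branch on more than $p-1$ variables. We leave open whether $5q/2$ in Theorem 3 can be replaced by $q/2$.
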